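# A SHARP RETEST BRACKET FOR ANY NUMBER OF OPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accuracy with which a person's answer can be predicted is commonly judged against a single number, the rate at which people agree with themselves on a retest. Under stable propensities, the Cover–Hart inequality turns this rate into an upper bound. A retest also reveals the whole table of answer pairs. Given that table, the bound is known to be sharp for two options, and we show that it is not sharp for almost any table with three or more. We prove a stronger inequality that replaces the agreement rate by one balanced rate per option. We then give convex programs whose values are valid upper bounds and converge to the sharp one for every table. They are exact for up to four options. When a share $\gamma$ of the pairs can be attributed to pure repetition, the program of order $n$ has relative error $O(1/(\gamma^3 n))$ in the second-order term of the inequality, whatever the number of options. This yields an approximation scheme whose exponent has the optimal order in the precision under the Gap Exponential Time Hypothesis. Without such a share, it is NP-hard to distinguish a bracket that is nearly closed from one that is nearly as wide as Cover and Hart allow.

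## 1 INTRODUCTION

Predictors of individual survey answers, LLM digital twins among them, are often compared with the retest agreement $a$ of the respondents. Anonymous (2026) shows that $a$ lies below the best accuracy $\mathrm{acc}^\star$ attainable from information that contains the earlier answer. For an item with $k$ options and a stable answer distribution $\pi$ per person, Proposition 1 of that paper is the retest bracket

$$a\le \mathrm{acc}^\star\le \mathbb E\max_j\pi_j\le g_k(a)\le\sqrt a,\qquad g_k(c)=\tfrac1k\Big(1+\sqrt{(k-1)(kc-1)}\Big). \tag{1}$$

Its upper end is the inequality of Cover & Hart (1967). The same paper proves that the table of answer pairs cannot improve this end when $k=2$, and reports that the bracket is widest on items with more options. We ask what the table implies for those items, under the same assumption and with the same single retest.

We make three contributions.

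- **A stronger inequality.** The upper end $g_k(a)$ can be replaced by $\sum_j\mu_j g_k(\alpha_j)$, where $\mu_j$ are the answer shares and the rates $\alpha_j$, computed from the table, average to $a$. Under a margin condition this captures the second-order term of the sharp bound within a factor independent of $k$. The old bound can miss that term by an unbounded factor, already for $k=3$.
- **The sharp bracket.** We determine exactly which tables attain $g_k(a)$, and give valid upper ends that approach the sharp one with a relative error independent of $k$.
- **The cost of sharpness.** For a fixed margin, relative error $\varepsilon$ is achievable in polynomial time of degree $O(1/\varepsilon)$. Under standard complexity assumptions, the order of this degree cannot be lowered and the margin cannot be dropped.

## 2 RELATED WORK

**Ceilings from repeated answers.** The closest results are Propositions 1, 3 and 4 of Anonymous (2026): the bracket (1), its sharpness for binary tables, and a refinement that stratifies persons by their answers to other items. Our first inequality applies that stratification to an unobserved third answer to the same item. Liu (2026) obtains sharp bounds on voting accuracy from two binary responses. Bounds of Fano type can use the class shares (Sakai, 2020) or the spectrum of a joint distribution (Calmon et al., 2013). Any such bound, when evaluated from the table alone, is at least the sharp end studied here.

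**Moment bounds on a maximum.** Without constraints on the support, the largest expected maximum given means and covariances is the value of a convex program (Bertsimas et al., 2006; Ahipaşaoğlu et al., 2019). For nonnegative variables, Natarajan et al. (2011) give an exact completely positive program and semidefinite relaxations of it. The exact formulation of our problem is of their type and is not our contribution. Our upper ends are never above its doubly nonnegative relaxation, and Remark 2 gives a table on which they are strictly below it.

**Hierarchies and load balancing.** Replacing independent draws by draws from an urn goes back to Diaconis & Freedman (1980), and the same device appears in hierarchies on the simplex (Bomze & de Klerk, 2002). For moment problems, Kirschner & de Klerk (2021) prove an additive error $O(1/n)$ whose constant depends on an optimal dual solution. We keep the modal probability continuous and use an urn only for the other options, which leads to an explicit relative error. Gouveia et al. (2020) use related second-order cones to approximate completely positive matrices from inside. That balanced loads optimize all convex costs at once is classical (Fujishige, 1980; Hajek, 1990; Anantharam & Salez, 2016).

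**Hardness.** Recognizing completely positive matrices is NP-hard (Dickinson & Gijben, 2014), whereas our hard instances are promised to be valid tables. One reduction combines the idea of Motzkin & Straus (1965) with the Cayley graph construction of Codenotti et al. (1998) and Godsil & Rooney (2015). The other hides each bit in three shares, as in private circuits (Ishai et al., 2003).

## 3 PREDICTION FROM A TABLE OF ANSWER PAIRS

**Task.** Fix an item with $k\ge2$ options, answered first as $Y^{(1)}$ and then as $Y^{(2)}$. A predictor of $Y^{(2)}$ sees $X$, which consists of $Y^{(1)}$, answers of the person to other items and data on other persons. Its best accuracy is $\mathrm{acc}^\star=\mathbb E\max_j\Pr(Y^{(2)}=j\mid X)$. We adopt the assumption behind (1).

**Assumption 1** (Stable propensity)**.** Persons are independent, and the answers of one person are independent given a latent state $\theta$. Given $\theta$, both $Y^{(1)}$ and $Y^{(2)}$ have the law $\pi=\pi(\theta)\in\Delta^{k-1}$.

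**Tables.** A *population* is a law of $\pi$, and its *oracle accuracy* is $\mathbb E\max_j\pi_j$. Its *table* $M=\mathbb E\,\pi\pi^\top$ is the joint law of the two answers. Tables are the completely positive matrices, the finite sums $\sum vv^\top$ with $v\ge0$, whose entries sum to one. Write

$$\mu=M\mathbf 1,\qquad D=\operatorname{diag}(\mu),\qquad a=\operatorname{tr}M,\qquad h=\tfrac{1+a}{2},\qquad L=\sum_i\max_jM_{ij}.$$

We discard options with $\mu_j=0$. The *sharp upper end* $U=U(M)$ is the largest oracle accuracy of a population with table $M$.

**Margin.** A table has *margin* $\gamma\in(0,1]$ if $M-\gamma D$ is completely positive. Such a table can be explained by a population that repeats its first answer with probability $\gamma$ and otherwise answers afresh. Every table in the relative interior of the set of tables has a positive margin. A sufficient condition is that every option is repeated at a rate $M_{jj}/\mu_j\ge(1+\gamma)/2$, since $M-\gamma D$ is then diagonally dominant. The margin enters only our error estimates, and all our upper ends are valid without it.

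## 4 A SHARP BRACKET FOR INDIVIDUAL ACCURACY

**Balanced agreement.** A *split* divides the changes between each pair of options among those two options. It consists of numbers $x_{jl}\ge0$, $j\ne l$, with $x_{jl}+x_{lj}=M_{jl}$, and it gives option $j$ the load $b_j=\mu_j^{-1}\sum_{l\ne j}x_{jl}$. A split is *balanced* if it minimizes $\sum_j\mu_jb_j^2$. This convex quadratic program determines the loads uniquely, and we define

$$\alpha_j=1-2b_j,\qquad G=\sum_j\mu_j\,g_k(\alpha_j).$$

**Proposition 1** (Balanced bracket)**.** *Under Assumption 1, the rates $\alpha_j$ lie in $[1/k,1]$, satisfy $\sum_j\mu_j\alpha_j=a$, and*

$$a\le L\le\mathrm{acc}^\star\le\mathbb E\max_j\pi_j\le U\le G\le g_k(a).$$

*The last inequality is strict unless all $\alpha_j$ are equal. Every value in $[L,U]$ equals $\mathrm{acc}^\star$ in some model with table $M$. If $M$ has margin $\gamma$, then*

$$h-G\;\le\;h-U\;\le\;8\gamma^{-2}\,(h-G).$$

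*Proof sketch.* Stratify persons by a hypothetical third answer and apply (1) within each stratum. The agreement rates of the strata are unobserved, but they always come from a split, and the balanced split is the most favorable one. Conversely, the balanced split tells us how to build a population with table $M$ whose accuracy is close to $G$. The full proof is in Appendix A.2. □

**Urns.** Fix $n\ge2$. For an option $j$ and a list $s=(s_1,\dots,s_n)$ of options other than $j$, with repetitions allowed, let

$$y_s=\frac1n\sum_u e_{s_u},\qquad B_s=\frac1{n(n-1)}\sum_{u\ne u'}e_{s_u}e_{s_{u'}}^\top .$$

For $p\in[0,1]$ put

$$T(j,p,s)=p^2e_je_j^\top+p(1-p)\big(e_jy_s^\top+y_se_j^\top\big)+(1-p)^2B_s .$$

This is the law of two answers that each equal $j$ with probability $p$ and otherwise come from the urn $s$ without replacement. Let $\mathcal K_{j,n}$ be the convex cone generated by these matrices for fixed $j$, and define

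$$U_n=\max\Big\{\sum_j(M^j\mathbf 1)_j:\ \sum_jM^j=M,\ \ M^j\in\mathcal K_{j,n},\ \ M^j\succeq0\Big\}. \tag{2}$$

The triples $(p^2,p(1-p),(1-p)^2)$ generate the second-order cone $\{\lambda\in\mathbb R^3_{\ge0}:\lambda_1^2\le\lambda_0\lambda_2\}$. Hence (2) is a semidefinite program with $O(k^{n+1})$ variables. Our main result says how close it is to the sharp end.

**Proposition 2** (Sharp bracket)**.** *For every $k\ge2$, every $n\ge2$ and every table $M$:*

1. *$U\le U_n\le g_k(a)$. Each of the equalities $U=g_k(a)$ and $U_n=g_k(a)$ holds exactly when $M$ is a mixture of the tables $\rho_j\rho_j^\top$, where*
$$\rho_j=te_j+(1-t)\mathbf 1/k,\qquad t=\sqrt{(ka-1)/(k-1)}.$$
2. *$U_n=U$ if $k\le4$.*
3. *Some population with shares $\mu$ has oracle accuracy at least $U_n$ and a table $\hat M$ with $(1-\frac1n)M_{il}\le\hat M_{il}\le M_{il}$ for all $i\neq l$. In particular, $U_n\to U$.*
4. *If $M$ has margin $\gamma$, then*
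$$0\le U_n-U\le\frac1{\gamma n}\min\Big\{1-a,\ \frac{128}{\gamma^2}\,(h-U)\Big\}.$$

*Proof sketch.* Drawing from each urn with replacement turns a solution of (2) into a population whose table has slightly too much mass on the diagonal. Mixing in a population for $M-\gamma D/2$ removes the surplus. The construction behind Proposition 1 supplies such a population at a cost proportional to $h-U$, which makes the error relative. The full proof is in Appendix A.3. □

**Reading the bracket.** The tables that attain $g_k(a)$ form a family with $k$ parameters in a set of dimension $k(k+1)/2-1$. These numbers agree only for $k=2$. For $k\ge3$, already $U_2$ is strictly below the upper end of (1) for almost every table.

In terms of the errors $R=1-a$ and $R^\star=1-U$, the bound $U\le h$ is the familiar $R\le2R^\star$. The difference $2R^\star-R=2(h-U)$ is the *second-order term*, which Cover and Hart bound from below by $\frac{k}{k-1}R^{\star2}$. It can be as small as a constant times $R^2$, so a relative error in $h-U$ is informative even when agreement is close to one.

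For an example, let a share $1-\eta$ of persons always choose option 1, and divide the rest equally between the propensities $(0,\frac34,\frac14)$ and $(0,\frac14,\frac34)$. The table has margin $\frac14$ and $a=1-3\eta/8$. Its zeros confine every person to $\{1\}$ or to $\{2,3\}$, so $U=1-\eta+\eta g_2(\frac58)=1-\eta/4$. Thus $h-U=\eta/16$, while $h-g_3(a)=O(\eta^2)$. At $\eta=\frac12$ we have $a=0.8125$, and the upper end falls from $g_3(a)\approx0.899$ to $G\approx0.887$ and then to $U_2=U=0.875$.

**Beyond stable propensities.** The bound $\mathrm{acc}^\star\le U$, and with it all our upper ends, also holds under a memory that does not depend on the answer. It holds under stationary reversible drift as well, if the predictor uses no answer of the person given after the midpoint of the two occasions (Remark 1).

## 5 THE COST OF SHARPNESS

Program (2) grows exponentially with its order, and our error estimate needs a margin. Both features are inherent. Write $|M|$ for the bit length of a rational table.

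**Proposition 3** (Complexity of the sharp end)**.**

1. *Given $\varepsilon\in(0,1)$, $\gamma$ and a table with margin $\gamma$, one can compute $h-U$ within relative error $\varepsilon$ in time $|M|^{O(1/(\gamma^3\varepsilon))}$.*
2. *Under the Gap Exponential Time Hypothesis there is $c>0$ such that, for every sufficiently small $\varepsilon$, this task cannot be solved in time $O(|M|^{c/\varepsilon})$. This holds even for $\gamma=\frac12$.*
3. *Fix an integer $d\ge2$ and a small $\varepsilon>0$. Among tables with $1/d-\varepsilon\le a\le1/d$ and no promised margin, it is NP-hard to distinguish $U\le1/d$ from $U\ge1/\sqrt d-\varepsilon$.*

Appendix B gives the proofs. Take $d=4$ in part 3. Unless P = NP, every valid upper end computable in polynomial time reports at least $\frac12-\varepsilon$ on some table for which no predictor exceeds $\frac14$.

## 6 DISCUSSION

**Implications.** Any study that measures retest agreement also has the table of pairs, so the narrower bracket requires no new data. For three or four options one small semidefinite program gives the sharp answer. For more options, $G$ needs only a quadratic program, and $U_n$ comes with an explicit bound on what any other use of the table could still gain.

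**Limitations.** Our statements concern the population table. With a sample, an upper end should be maximized over a confidence region for $M$. We did not reanalyze survey data, and the gain can be small on tables near the family in part 1 of Proposition 2. Sharpness refers to the table of one item, and answers to other items can narrow the bracket further. We do not claim that the powers of $\gamma$ are optimal.

**Conclusion.** Given one retest, the possible values of the best attainable accuracy are exactly $[L,U]$. Beyond two options this interval is almost always narrower than (1), and on tables with a fixed margin its upper end can be approximated at essentially the best possible cost.

## REFERENCES

Selin Damla Ahipaşaoğlu, Xiaobo Li, and Karthik Natarajan. A Convex Optimization Approach for Computing Correlated Choice Probabilities with Many Alternatives. *IEEE Transactions on Automatic Control*, 64(1), 2019.

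Venkat Anantharam and Justin Salez. The Densest Subgraph Problem in Sparse Random Graphs. *Annals of Applied Probability*, 26(1), 2016.

Anonymous. Closing the Loop on Human Behavior Prediction. Submitted to ICLR 2027, 2026.

Dimitris Bertsimas, Karthik Natarajan, and Chung-Piaw Teo. Tight Bounds on Expected Order Statistics. *Probability in the Engineering and Informational Sciences*, 20(4), 2006.

Immanuel M. Bomze and Etienne de Klerk. Solving Standard Quadratic Optimization Problems via Linear, Semidefinite and Copositive Programming. *Journal of Global Optimization*, 24, 2002.

Flavio P. Calmon, Mayank Varia, Muriel Médard, Mark M. Christiansen, Ken R. Duffy, and Stefano Tessaro. Bounds on Inference. In *Allerton Conference*, 2013.

Parinya Chalermsook, Marek Cygan, Guy Kortsarz, Bundit Laekhanukit, Pasin Manurangsi, Danupon Nanongkai, and Luca Trevisan. From Gap-ETH to FPT-Inapproximability: Clique, Dominating Set, and More. In *FOCS*, 2017. arXiv:1708.04218.

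Bruno Codenotti, Ivan Gerace, and Sebastiano Vigna. Hardness Results and Spectral Techniques for Combinatorial Problems on Circulant Graphs. *Linear Algebra and its Applications*, 285, 1998.

Thomas M. Cover and Peter E. Hart. Nearest Neighbor Pattern Classification. *IEEE Transactions on Information Theory*, 13(1), 1967.

Persi Diaconis and David Freedman. Finite Exchangeable Sequences. *Annals of Probability*, 8(4), 1980.

Peter J. C. Dickinson and Luuk Gijben. On the Computational Complexity of Membership Problems for the Completely Positive Cone and Its Dual. *Computational Optimization and Applications*, 57, 2014.

Satoru Fujishige. Lexicographically Optimal Base of a Polymatroid with Respect to a Weight Vector. *Mathematics of Operations Research*, 5(2), 1980.

Chris Godsil and Brendan Rooney. Hardness of Computing Clique Number and Chromatic Number for Cayley Graphs. *arXiv:1502.00965*, 2015.

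João Gouveia, Ting Kei Pong, and Mina Saee. Inner Approximating the Completely Positive Cone via the Cone of Scaled Diagonally Dominant Matrices. *Journal of Global Optimization*, 76, 2020.

Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Bruce Hajek. Performance of Global Load Balancing by Local Adjustment. *IEEE Transactions on Information Theory*, 36(6), 1990.

Yuval Ishai, Amit Sahai, and David Wagner. Private Circuits: Securing Hardware against Probing Attacks. In *CRYPTO*, 2003.

Felix Kirschner and Etienne de Klerk. Convergence Rates of RLT and Lasserre-Type Hierarchies for the Generalized Moment Problem over the Simplex and the Sphere. *arXiv:2103.02924*, 2021.

Yi Liu. Two Calls, Two Moments, and the Vote-Accuracy Curve of Repeated LLM Inference. *arXiv:2605.03379*, 2026.

John E. Maxfield and Henryk Minc. On the Matrix Equation X′X = A. *Proceedings of the Edinburgh Mathematical Society*, 13, 1962.

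Theodore S. Motzkin and Ernst G. Straus. Maxima for Graphs and a New Proof of a Theorem of Turán. *Canadian Journal of Mathematics*, 17, 1965.

Karthik Natarajan, Chung Piaw Teo, and Zhichao Zheng. Mixed 0-1 Linear Programs under Objective Uncertainty: A Completely Positive Representation. *Operations Research*, 59(3), 2011.

Yuta Sakai. Generalizations of Fano's Inequality for Conditional Information Measures via Majorization Theory. *Entropy*, 22(3), 2020.

# A Proofs for Section 4

We use the pointwise inequality $\max_j\pi_j\le g_k(\|\pi\|^2)\le\|\pi\|$ for $\pi\in\Delta^{k-1}$ (Cover & Hart, 1967; Anonymous, 2026, Lemma 1). Norms are Euclidean. The function $g_k$ is increasing and strictly concave on $[1/k,\infty)$. We write $\operatorname{off}(N)$ for the sum of all off-diagonal entries of $N$, and $\le$ between matrices is entrywise.

## A.1 The second-order term as a cost

For $v\ge0$ let

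$$c_j(v)=\Big(\sum_{l\ne j}v_l\Big)^2+\sum_{l\ne j}v_l^2,\qquad c(v)=\min_jc_j(v).$$

For a completely positive $N$, let $W(N)$ be the least value of $\sum c(v)$ over finite decompositions $N=\sum vv^\top$ with $v\ge0$. On the simplex, $c(\pi)=1+\|\pi\|^2-2\max_j\pi_j$.

The pairs $(\mathbb E\pi\pi^\top,\mathbb E\max_j\pi_j)$ form the convex hull of a compact set. They therefore form a compact set, and each comes from a finite population. Since $c$ is homogeneous of degree two, the optima defining $U$ and $W$ are attained, and every table satisfies

$$W(M)=1+a-2U=2(h-U). \tag{3}$$

We use three elementary facts.

- $W$ is positively homogeneous and subadditive.
- $W(N)\le\operatorname{off}(N)$, because $\max_j\pi_j\ge\|\pi\|^2$ gives $c(\pi)\le1-\|\pi\|^2$.
- A symmetric, nonnegative, diagonally dominant $N$ is completely positive, being $\sum_{i<l}N_{il}(e_i+e_l)(e_i+e_l)^\top$ plus a nonnegative diagonal matrix.

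## A.2 The balanced bracket

Let $x$ be a balanced split with loads $b_j$, and let $\Lambda=\sum_j\mu_jb_j^2$. Moving mass from $x_{jl}$ to $x_{lj}$ changes the objective at the rate $2(b_l-b_j)$, so

$$x_{jl}>0\quad\Longrightarrow\quad b_j\le b_l. \tag{4}$$

Every split has $\sum_j\mu_jb_j=(1-a)/2$, which gives $\sum_j\mu_j\alpha_j=a$.

**Lemma 1** (From populations to splits)**.** *We have $\alpha_j\in[1/k,1]$, $U\le G$, and*

$$\tfrac14(1-a)^2\le\Lambda\le2(h-G)\le W(M). \tag{5}$$

*Proof.* Take any population with table $M$ and put

$$x'_{jl}=\tfrac12\,\mathbb E\big[\pi_j\pi_l(1+\pi_j-\pi_l)\big].$$

These numbers are nonnegative and $x'_{jl}+x'_{lj}=M_{jl}$, so they form a split, with loads $b'_j$. Since

$$\sum_{l\ne j}\pi_j\pi_l(1+\pi_j-\pi_l)=\pi_j\big(1+\pi_j-\|\pi\|^2\big)-\pi_j^2=\pi_j\big(1-\|\pi\|^2\big),$$

we get $\alpha'_j:=1-2b'_j=\mathbb E[\pi_j\|\pi\|^2]/\mu_j\in[1/k,1]$. Jensen's inequality under the weights $\pi_j/\mu_j$ gives

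$$\mathbb E\max_j\pi_j\le\sum_j\mathbb E\big[\pi_j\,g_k(\|\pi\|^2)\big]\le\sum_j\mu_j\,g_k(\alpha'_j). \tag{6}$$

Let $\phi$ be concave on an interval containing all $\alpha_j$ and $\alpha'_j$, with a finite nonincreasing supergradient $\phi'$, and put $\sigma_j=\phi'(\alpha_j)$. By (4), $x_{jl}>0$ implies $\sigma_j\le\sigma_l$. Hence

$$\sum_j\sigma_j\mu_jb_j=\sum_{j<l}M_{jl}\min(\sigma_j,\sigma_l)\le\sum_j\sigma_j\mu_jb'_j,$$

and therefore

$$\sum_j\mu_j\big(\phi(\alpha'_j)-\phi(\alpha_j)\big)\le2\sum_j\sigma_j\mu_j(b_j-b'_j)\le0 .$$

The choice $\phi(z)=\min(z-1/k,0)$ shows that every $\alpha_j\ge1/k$, and $\alpha_j\le1$ is immediate. Next take $\phi(z)=g_k(z+\xi)$ and let $\xi\downarrow0$. Together with (6) this proves $U\le G$, which by (3) is the last inequality of (5).

The first inequality of (5) is Jensen's. The second follows by averaging

$$1+\alpha_j-2g_k(\alpha_j)\ge(1-\sqrt{\alpha_j})^2\ge\tfrac14(1-\alpha_j)^2=b_j^2$$

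with the weights $\mu_j$. □

**Lemma 2** (From splits to populations)**.** *If $M$ has margin $\gamma$ and $0\le\delta<\gamma$, then $W(M-\delta D)\le8(\gamma-\delta)^{-2}\Lambda$.*

*Proof.* Let $\beta=\gamma-\delta$ and $A=\{j:b_j>\beta^2/4\}$. By (4), $x_{jl}=0$ whenever $j\in A$ and $l\notin A$.

Let $N_1$ be the principal submatrix of $M-\gamma D$ on $A$, padded with zeros. It is completely positive, and

$$W(N_1)\le\operatorname{off}(N_1)=2\sum_{j\in A}\mu_jb_j\le8\beta^{-2}\sum_{j\in A}\mu_jb_j^2 .$$

For $j\notin A$ and every $l$ with $x_{jl}>0$, put $t_j=2b_j/\beta\in(0,\beta/2]$ and

$$v_{jl}=\sqrt{x_{jl}}\,\big(t_j^{-1/2}e_j+t_j^{1/2}e_l\big).$$

Let $N_2=\sum v_{jl}v_{jl}^\top$. Since $c_j(v_{jl})=2t_jx_{jl}$, we have $W(N_2)\le4\beta^{-1}\sum_{j\notin A}\mu_jb_j^2$.

Off the diagonal, $N_1+N_2$ equals $M$. To the diagonal entry $i$ of $N_2$, the vectors $v_{il}$ contribute either zero or $\mu_ib_i/t_i=\beta\mu_i/2$. The vectors $v_{ji}$ contribute at most $\frac\beta2\sum_jx_{ji}\le\beta\mu_i/2$. Also $(N_1)_{ii}\le M_{ii}-\gamma\mu_i$ for every $i$, since the right side is nonnegative. So $M-\delta D-N_1-N_2$ is a nonnegative diagonal matrix, whose cost is zero. Subadditivity and $\beta\le1$ finish the proof. □

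*Proof of Proposition 1.* Clearly $a\le L$. The best predictor from $Y^{(1)}$ alone has accuracy $L$, so $L\le\mathrm{acc}^\star$. As in the proof of (1), $\Pr(Y^{(2)}=\cdot\mid X)=\mathbb E[\pi\mid X]$ and convexity of the maximum give $\mathrm{acc}^\star\le\mathbb E\max_j\pi_j\le U$. Lemma 1 gives $U\le G$. Strict concavity gives $G\le g_k(a)$, with equality only if all $\alpha_j$ agree. Lemma 2 with $\delta=0$, together with (3) and (5), gives $h-U\le8\gamma^{-2}(h-G)$.

For attainment, draw $\pi$ from a population with table $M$ and oracle accuracy $U$. Add to the latent state an independent coin with success probability $\lambda$. Let a second item, answered earlier, report a mode of $\pi$ if the coin succeeds and a blank otherwise. The best accuracy is $U$ given success and $L$ given failure, so $\mathrm{acc}^\star=\lambda U+(1-\lambda)L$. □

## A.3 The sharp bracket

An *urn mixture* is a finite sum $M'=\sum_rq_rT(j_r,p_r,s_r)$ with $q_r\ge0$. Its *cost* is

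$$w=\sum_rq_r(1-p_r)^2\big(1+\operatorname{tr}B_{s_r}\big)=\sum_rq_r\big(1+\operatorname{tr}T(j_r,p_r,s_r)-2p_r\big).$$

Since $B_s\mathbf 1=y_s$, we have $T(j,p,s)\mathbf 1=pe_j+(1-p)y_s$, whose coordinate $j$ is $p$. A feasible point of (2) with value $V$ is therefore an urn mixture with $M'=M$, $\sum_rq_r=1$, $V=\sum_rq_rp_r$ and $w=1+a-2V$.

The *rounding* of a mixture is $\hat M=\sum_rq_r\pi^r(\pi^r)^\top$, where $\pi^r=p_re_{j_r}+(1-p_r)y_{s_r}$. Let $Z$ be the off-diagonal part of $\sum_rq_r(1-p_r)^2B_{s_r}$. The identity $y_sy_s^\top=(1-\frac1n)B_s+\frac1n\operatorname{diag}(y_s)$ gives

$$\hat M=M'+\tfrac1n\big(\operatorname{diag}(Z\mathbf 1)-Z\big),\qquad0\le Z\le M',\qquad\operatorname{off}(Z)\le w. \tag{7}$$

It also gives $\|y_s\|^2\le\operatorname{tr}B_s+\frac1n$. Since $c_{j_r}(\pi^r)=(1-p_r)^2(1+\|y_{s_r}\|^2)$, it follows that

$$W(\hat M)\le(1+1/n)\,w. \tag{8}$$

**Lemma 3** (Restoring the table)**.** *Let $M$ have margin $\delta$, and let an urn mixture of cost $w$ satisfy $(1-\xi)M\le M'\le M$ with $\xi\ge0$. Then*

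$$W(M)\le w+\xi+\frac{2/n+\xi}{\delta}\,W(M-\delta D).$$

*Proof.* Let $F=M-\hat M$ and $\kappa=2/n+\xi$. By (7), $F$ is nonnegative off the diagonal, $\sum_l|F_{il}|\le\kappa\mu_i$ for every $i$, and $\operatorname{off}(F)\le\xi+w/n$. Thus $F+\kappa D$ is nonnegative and diagonally dominant, and $W(F+\kappa D)\le\xi+w/n$. Now

$$(1+\kappa/\delta)\,M=\hat M+(F+\kappa D)+(\kappa/\delta)(M-\delta D).$$

By (8) and subadditivity,

$$(1+\kappa/\delta)\,W(M)\le(1+2/n)\,w+\xi+(\kappa/\delta)\,W(M-\delta D).$$

Divide by $1+\kappa/\delta\ge1+2/n$. □

*Proof of Proposition 2.*

**Part 1.** Take a finite population that attains $U$ and assign each propensity to one of its modes $j$. Write $\pi=pe_j+(1-p)y$ with $p=\pi_j$ and $y$ a law on the other options. If $s_1,\dots,s_n$ are independent draws from $y$, then $\mathbb Ey_s=y$ and $\mathbb EB_s=yy^\top$. Hence $\pi\pi^\top=\mathbb E_sT(j,p,s)\in\mathcal K_{j,n}$. Grouping by $j$ gives a feasible point of (2) with value $U$, so $U\le U_n$.

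The vector $\rho_j$ has largest coordinate $g_k(a)$, and $\|\rho_j\|^2=t\,g_k(a)+(1-t)/k=a$. Let $P_j=I-\rho_j\mathbf 1^\top$, whose kernel is spanned by $\rho_j$. For a feasible point with value $V$,

$$0\le\sum_j\operatorname{tr}\big(P_jM^jP_j^\top\big)=2a-2tV-\frac{2(1-t)}k=2t\,\big(g_k(a)-V\big).$$

If $t>0$, this gives $V\le g_k(a)$. If $t=0$ or $V=g_k(a)$, every trace vanishes. Then $M^j=q_j\rho_j\rho_j^\top$ with $q_j\ge0$ and $\sum_jq_j=1$, and $V=g_k(a)$. So $U_n\le g_k(a)$, with equality only for the stated mixtures. Conversely, each such mixture is a population with oracle accuracy $g_k(a)$.

**Part 2.** A nonnegative positive semidefinite matrix of order at most four is completely positive (Maxfield & Minc, 1962). Each $M^j$ is then a sum $\sum q\,\pi\pi^\top$ over propensities, and $(M^j\mathbf 1)_j=\sum q\,\pi_j\le\sum q\max_l\pi_l$. Together these sums form a population with table $M$, so $U_n\le U$.

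**Part 3.** Round an optimal solution of (2). The resulting population has oracle accuracy at least $\sum_rq_rp_r=U_n$, and (7) gives the claims on its shares and its table. These tables tend to $M$, so the compactness noted in Appendix A.1 gives $\limsup_nU_n\le U$.

**Part 4.** Apply Lemma 3 to an optimal solution, with $\xi=0$. Since $W(M)-w=2(U_n-U)$, we obtain

$$U_n-U\le\frac{W(M-\delta D)}{\delta n}\qquad\text{for }0<\delta\le\gamma .$$

For $\delta=\gamma$, use $W(M-\gamma D)\le\operatorname{off}(M)=1-a$. For $\delta=\gamma/2$, Lemma 2 and (5) give

$$W(M-\gamma D/2)\le32\gamma^{-2}\,W(M)=64\gamma^{-2}(h-U). \tag{9}$$

These are the two stated bounds. □

## A.4 Memory and drift

*Remark* 1. The bound $\mathrm{acc}^\star\le U(M)$ needs only a random $\pi'\in\Delta^{k-1}$ with $\mathbb E\pi'\pi'^\top=M$ and $\Pr(Y^{(2)}=\cdot\mid X)=\mathbb E[\pi'\mid X]$, where $M$ is the law of the pair.

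In the memory model of Anonymous (2026, Remark 2), a coin with probability $r(\theta)$, independent of everything else given $\theta$, forces a repeat. Take $\pi'=e_{Y^{(1)}}$ when it does and $\pi'=\pi$ otherwise.

For drift, let the latent state follow a stationary reversible Markov process $(\theta_\tau)$. Suppose that answers are independent given the path and depend only on the current state, that the item is asked at times $-1$ and $1$, and that $X$ contains no answer of the person after time $0$. Take $\pi'=\mathbb E[\pi(\theta_1)\mid\theta_0]$, which equals $\mathbb E[\pi(\theta_{-1})\mid\theta_0]$ by reversibility. Both requirements hold because past and future are independent given $\theta_0$.

# B Proofs for Section 5

By (3), approximating $h-U$ is the same as approximating $W(M)$.

## B.1 The approximation scheme

*Proof of part 1 of Proposition 3.* If $a=1$, then $W(M)=0$. Otherwise put $n=\lceil196/(\gamma^3\varepsilon)\rceil$ and $\xi=(1-a)^2/n$. By (5), $\xi\le\min\{1,4W(M)\}/n$.

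Call $(j,s)$ *admissible* if $M_{il}>0$ for all $i,l\in\{j,s_1,\dots,s_n\}$. Consider urn mixtures made of two kinds of terms. Each $e_je_j^\top=T(j,1,s)$ has a coefficient in $[0,1]$. For each admissible $(j,s)$, the three matrices in the definition of $T$ have coefficients in $\{\lambda\in[0,1]^3:\lambda_1^2\le\lambda_0\lambda_2\}$.

Both $M'$ and $w$ are linear in these $O(k^{n+1})$ coefficients, and $M'$ vanishes wherever $M$ does. The mixture built in part 1 of the proof of Proposition 2 has this form, with $M'=M$ and $w=W(M)\le1$. Hence the convex function

$$w+\frac4\xi\max_{M_{il}>0}\Big|\frac{M'_{il}}{M_{il}}-1\Big|$$

has minimum at most $W(M)$. Its domain is a product of intervals and copies of one full-dimensional convex body. The ellipsoid method (Grötschel et al., 1988) therefore finds a point of the domain with value at most $W(M)+\xi\le2$, in time polynomial in $k^{n+1}$ and $|M|$.

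At that point the entries of $M'$ have relative error at most $\xi/2$. Dividing all coefficients by $1+\xi/2$ gives $(1-\xi)M\le M'\le M$ and $w\le(1+4/n)W(M)$. Lemma 3 with $\delta=\gamma/2$, together with (9), gives

$$W(M)\le w+\frac4nW(M)+\frac{192}{\gamma^3n}W(M)\le w+\varepsilon W(M).$$

So $w$ is within relative error $\varepsilon$ of $W(M)$. □

## B.2 The exponent is optimal

Let $H$ be a Cayley graph on an abelian group $\Gamma$ of order $m\ge5$, with clique number $\omega$, and let $0<\eta\le m^{-4}$. On the options $\{o\}\cup\Gamma$ define a symmetric matrix by

$$N_{oo}=1,\qquad N_{ol}=\eta/m,\qquad N_{ll}=4\eta/m,\qquad N_{ll'}=\eta^2\,\mathbf 1[ll'\in E(H)]\quad(l\ne l').$$

Every diagonal entry is at least three quarters of its row sum. After normalization, $N$ is thus a table with margin $\frac12$.

**Lemma 4.** *$\big|W(N)/\eta^2-1-1/\omega\big|\le m^4\eta$.*

*Proof.* For the upper bound, let $Q$ be a largest clique and let $y_g$ be the uniform law on $Q+g$. The vectors $m^{-1/2}(e_o+\eta y_g)$, $g\in\Gamma$, reproduce row $o$ of $N$ at total cost at most $\eta^2(1+1/\omega)$.

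What remains is supported on the diagonal and the edges of $H$. Its diagonal entries on $\Gamma$ are at least $3\eta/m$, and each edge entry $\tau$ lies in $[0,\eta^2]$. Cover the edge $ll'$ by $\sqrt\tau\,(t^{-1/2}e_l+t^{1/2}e_{l'})$ with $t=m^2\eta\le1$. This uses at most $\eta/m^2$ of each of two diagonal entries and costs at most $2m^2\eta^3$. All edges together cost at most $m^4\eta^3$ and leave a nonnegative diagonal matrix. This proves the upper bound, and in particular $W(N)\le3\eta^2$.

For the lower bound, take an optimal decomposition and assign each vector $v$ to an option $j$ with $c(v)=c_j(v)$. With $S(v)=\sum_{l\in\Gamma}v_l$ we have $\sum_vv_oS(v)=\eta$. Let $W_0$ be the total cost of the vectors assigned to $o$, and $W_1$ that of the others.

The zeros of $N$ force the support of each $v$ within $\Gamma$ to be a clique. So $c_o(v)\ge(1+1/\omega)S(v)^2$. Since $\sum_vv_o^2=1$, the vectors assigned to $o$ contribute at most $\sqrt{W_0\,\omega/(\omega+1)}$ to $\sum_vv_oS(v)$.

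A vector assigned to $j\in\Gamma$ satisfies $c(v)\ge2v_o^2$ and $c(v)\ge v_o(S(v)-v_j)$. Over these vectors the squares $v_j^2$ sum to at most $4\eta$, so they contribute at most $\sqrt{2\eta W_1}+W_1$. The Cauchy–Schwarz inequality now gives

$$\eta\le\sqrt{W(N)\Big(\frac\omega{\omega+1}+2\eta\Big)}+3\eta^2 .$$

Hence $W(N)/\eta^2\ge(1+1/\omega)(1-3\eta)^2/(1+4\eta)\ge1+1/\omega-20\eta$, and $20\le m^4$. □

*Proof of part 2 of Proposition 3.* Chalermsook et al. (2017) prove the following under the Gap Exponential Time Hypothesis. There are $c_0,r_0>0$ such that, for all integers $q\ge r\ge r_0$, no algorithm distinguishes graphs $H_0$ with clique number at least $q$ from those with clique number below $r$ in time $O_{q,r}(|V(H_0)|^{c_0r})$. We use $q=2r$.

We first turn $H_0$ into a Cayley graph with the same clique number. Let $\Gamma$ be the smallest vector space over $\mathbb F_5$ with more than $(5|V(H_0)|)^5$ elements. Greedily choose a vector $\sigma_u$ for each vertex $u$, outside the span of every set of at most five earlier vectors. Any six or fewer of these vectors are then independent. Let $H$ have the connection set $\{\sigma_u-\sigma_v:uv\in E(H_0)\}$. Cliques of $H_0$ map to cliques of $H$.

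Conversely, translate a clique of $H$ so that it contains $0$. Any two other members satisfy

$$(\sigma_u-\sigma_v)-(\sigma_{u'}-\sigma_{v'})=\sigma_{u''}-\sigma_{v''}$$

for three edges $uv$, $u'v'$ and $u''v''$. Each vertex has a total coefficient in $[-3,3]$ that vanishes modulo 5, so the relation also holds for the standard basis vectors of $\mathbb Z^{V(H_0)}$. Comparing squared norms gives $\langle e_u-e_v,e_{u'}-e_{v'}\rangle=1$. Thus either $u=u'$ and $vv'$ is an edge, or $v=v'$ and $uu'$ is an edge. Distinct ordered pairs that pairwise agree in a coordinate all agree in the same coordinate. The common vertex and the other endpoints form a clique of $H_0$ of the same size.

Let $r=\lfloor1/(24\varepsilon)\rfloor$ and $\eta=1/(8rm^4)$. By Lemma 4, an estimate of $W(N)$ with relative error $\varepsilon$ determines $1/\omega$ within $3\varepsilon+m^4\eta\le1/(4r)$. This separates $\omega<r$ from $\omega\ge2r$. The time of the reduction and the length of the table are polynomial in $|V(H_0)|$, with a degree independent of $r$. The claim follows for a small enough constant $c$. □

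*Remark* 2 (The doubly nonnegative relaxation). Replacing $\mathcal K_{j,n}$ in (2) by all nonnegative symmetric matrices gives a value $U_{\mathrm{dnn}}\ge U_n$. Let $H$ be the five-cycle, with adjacency matrix $A_H$, and take $\eta=10^{-5}$. The matrix $B=(I+\frac{\sqrt5-1}2A_H)/(5\sqrt5)$ is nonnegative and positive semidefinite, with $B\mathbf 1=\mathbf 1/5$ and trace $1/\sqrt5$. In the relaxation, $[\mathbf 1,\eta I]^\top B\,[\mathbf 1,\eta I]$ can replace the clique vectors of Lemma 4, for a total cost of at most $\eta^2(1+1/\sqrt5+625\eta)<1.46\,\eta^2$. But $W(N)>1.49\,\eta^2$. On this table with six options, $U_n<U_{\mathrm{dnn}}$ for all large $n$.

## B.3 The margin is needed

*Proof of part 3 of Proposition 3.* Fix $m\ge d$ with $g_m(1/d)\ge1/\sqrt d-\varepsilon/2$, and a rational $\eta$ with $0<\eta\le\min\{\varepsilon/2,1/d\}$. We use two laws for a vector $x\in\Delta^{m-1}$. Under the *flat* law, $x$ is uniform on a uniformly random set of $d$ options. Under the *peaked* law, $x$ is a uniformly random one of the vectors $\rho_j$ for $k=m$ and $a=1/d$. Both laws are invariant under permutations and have $\|x\|^2=1/d$, so their first and second moments agree. Their largest coordinates are $1/d$ and $g_m(1/d)$.

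**The table.** Take a 3-CNF formula in the variables $w_1,\dots,w_q$, and add a flag $w_0$. Represent each $w_i$ as the parity of three bits $z_{i1},z_{i2},z_{i3}$. For a pattern $\sigma$ on some of the bits, let $\operatorname{dist}(z,\sigma)$ be the Hamming distance on those bits, extended affinely to real $z$. List the following affine functions of $(x,z)$ as $f_1,\dots,f_{K-1}$:

- $z_{iu}$ and $1-z_{iu}$, for every bit;
- $\operatorname{dist}(z,\sigma)-1$, for every clause and every pattern $\sigma$, on the at most twelve bits of that clause and the flag, that sets $w_0=1$ and violates the clause;
- $1/d+\operatorname{dist}(z,\sigma)-x_j$, for every $j\le m$ and every even pattern $\sigma$ on the three bits of the flag.

Each of these is at most 12 when $x\in\Delta^{m-1}$ and $z$ is Boolean. Put $f_K=12K-\sum_{i<K}f_i$ and

$$\Phi(x,z)=\Big((1-\eta)\,x,\ \frac{\eta}{12K}\,f(x,z)\Big).$$

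The map $\Phi$ is affine, and its coordinates sum to one when those of $x$ do.

In the *reference population*, $x$ is flat, each triple of bits is uniform among the even triples, and these choices are independent. All $f_i$ are then nonnegative, so $\Phi(x,z)$ is a propensity. Let $M$ be the table of this population. The bits are uniform, pairwise independent and independent of $x$, so $M$ is rational and computable in polynomial time. Every coordinate of $\Phi$ is at most $1/d$, which gives $1/d-\varepsilon\le(1-\eta)^2/d\le a\le1/d$.

**Satisfiable formulas.** Fix a satisfying assignment and set $w_0=1$. Draw $x$ from the peaked law and, independently, each triple uniformly among those with the required parity. Again all $f_i$ are nonnegative. The first and second moments of $(x,z)$ are those of the reference population, so the table is again $M$. Hence $U\ge(1-\eta)\,g_m(1/d)\ge1/\sqrt d-\varepsilon$.

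**Unsatisfiable formulas.** Take any population with table $M$. If $Mu=0$, then $\mathbb E(u^\top\pi)^2=0$. So $\pi$ lies almost surely in the range of $M$, which is the span of the reference propensities. Its coordinates sum to one, so it is an affine combination of them, and $\pi=\Phi(x,z)$ for some real $(x,z)$.

The entry of $M$ at the two options $z_{iu}$ and $1-z_{iu}$ is zero, so $z$ is Boolean almost surely. Since $\pi\ge0$ and the formula is unsatisfiable, the second family of functions forces $w_0=0$. The third family then forces $x_j\le1/d$ for every $j$. The remaining coordinates of $\pi$ are nonnegative and sum to $\eta\le1/d$. Hence $U\le1/d$. □
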